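# On Optimization over Log-Concave Tails: Sharp Bounds from Any Number of Power Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest and smallest values of a tail probability or an expected excess, among distributions with $N$ prescribed power moments and either a log-concave density or an increasing failure rate. These classes are not convex, so the mixture representations behind existing worst-case tail methods do not apply. We prove two main results for moment vectors in the interior of the moment space. First, all these bounds, at all thresholds, are attained on a single closed curve of piecewise exponential distributions. Second, if the standardized moment vector is at distance at least $\delta$ from the boundary, the bounds can be computed to accuracy $\varepsilon$ in time polynomial in $N$, $\log(1/\delta)$, $\log(1/\varepsilon)$ and the input length. For tail probabilities under increasing failure rate, the guarantee also allows an $\varepsilon$-shift of the threshold. As a consequence, the weak membership version of the log-concave moment problem is solvable in polynomial time.

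## 1. Introduction

This paper concerns problems of the form

$$\sup_F\ E_F[h(X)]\quad\text{subject to}\quad E_F[X^j]=m_j,\ \ j=1,\dots,N,\qquad F\in\mathcal U, \tag{1}$$

and their minimization counterparts. Here $h$ is the indicator of a tail event or the excess over a level $q$. The class $\mathcal U$ requires the density or the survival function to be log-concave.

Mottet and Lam (2017) use such problems as a nonparametric alternative to extreme value fitting. Their shape constraint is monotonicity of order $D$, which they remove by integration by parts and a change of measure. What remains is a linear moment problem. This works because their classes are closed under mixing. The same property lets the worst case place a little mass very far out, so that the bounds typically decay only like a power of $q$ (Example 1). Log-concavity rules out such mixtures, but it turns (1) into an infinite-dimensional nonconvex program.

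We make two contributions, both for interior moment vectors. The first is a Chebyshev–Markov theory for (1). The feasible piecewise exponential distributions with at most $N+1$ parameters form one closed curve, and this curve contains a maximizer and a minimizer for every $q$. The search is therefore one-dimensional for every $N$.

The second is that the curve can be found and searched in time polynomial in $N$, the input length, and the logarithms of the inverse accuracy and of the inverse distance to the boundary of the moment space. The moment equations can be exponentially ill-conditioned, so the usual estimates for path following do not give this. We use instead that each maximal minor of their Jacobian is, up to a fixed sign, the integral of a positive function. The tangent to the curve is then stable in a componentwise relative sense, whatever the condition number.

We now review the closest work. The theory without shape constraints is in Karlin and Studden (1966). Convex shape classes are treated by Popescu (2005), Lam and Mottet (2017), Mottet and Lam (2017) and Bai et al. (2023). For nonconvex classes, Barlow and Marshall (1964) give sharp tail bounds under monotone failure rate with one or two moments. Grechuk and Zabarankin (2026) give sharp bounds under log-concavity with known mean and variance.

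For general $N$, the extreme point results of Fradelizi and Guédon (2006), and of Chen et al. (2021) for discrete distributions, lead to extremal distributions with about $N$ pieces. This leaves a nonconvex search whose dimension grows with $N$. Eskenazis et al. (2018) identify the two symmetric log-concave functions that extremize one further moment. In their setting these are the two distinguished points of our curve, and our sign-change argument follows theirs and that of Barlow and Marshall. Continuation that adds one moment at a time is used by Huybrechs (2022) for the linear problem of Gaussian quadrature. We know of no earlier algorithm for (1) whose running time is polynomial in $N$.

Section 2 sets up the formulation. Section 3 states the results and the procedure. Section 4 gives examples and Section 5 concludes. The Appendix contains the remaining proofs.

## 2. The Formulation and Its Statistical Use

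*Shape.* We treat three classes together. Each is described by a function $u=e^{-\varphi}$, where $\varphi$ is convex and may take the value $+\infty$.

- $\mathcal L$: $X$ has a log-concave density $u$ on $\mathbb R$.
- $\mathcal L_+$: $X$ has a non-increasing log-concave density $u$ on $[0,\infty)$.
- $\mathcal I$: $X>0$ has increasing failure rate, meaning that $u(x)=P(X>x)$ is log-concave on $[0,\infty)$. An atom at the right endpoint is allowed.

We call the last two the half-line classes. At an endpoint of the support, $u$ denotes the limit from inside. In tail analysis, $X$ can be the excess of a loss $Y$ over a threshold $a$. It can also be the log-excess $\log(Y/a)$, which is exponential for Pareto losses, so heavy tails are covered through logarithmic moments.

*Moments.* Write $M_j(u)=E[X^j]$. This is $\int x^ju$ for the density classes and $\int jx^{j-1}u$ for $\mathcal I$. Define

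$$\mathcal M_k=\{(M_1(u),\dots,M_k(u)):u\in\mathcal U\},\qquad \mathcal F_k=\{u\in\mathcal U:M_j(u)=m_j,\ j\le k\}.$$

Let $k_0=2$ for $\mathcal L$ and $k_0=1$ otherwise. Throughout, $N\ge k_0$. After an affine change of variable we may take $m$ to be *standardized*: $m_1=0$ and $1\le m_2\le4$ for $\mathcal L$, and $m_1=1$ otherwise. We use the following quantitative Slater condition.

**Assumption 1.** The vector $m$ is standardized, and $\mathcal M_N$ contains the cube of half-width $\delta\in(0,1/4]$ centered at $m$.

*Objectives.* Let $q\in\mathbb R$, with $q>0$ in the half-line classes. Put

$$Z^+(q)=\sup_{\mathcal F_N}P(X\ge q),\qquad Z^-(q)=\inf_{\mathcal F_N}P(X>q).$$

Let $S^+(q)$ and $S^-(q)$ be the supremum and infimum of $E(X-q)_+$ over $\mathcal F_N$.

If the moments are only known to lie in a confidence region, optimizing over that region gives a confidence bound, as in Mottet and Lam (2017). Theorem 1 below applies to any such region. Our running time bound is for exactly specified moments.

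Convex shape classes allow quite general moment functions. Here some restriction is needed.

**Proposition 1.** It is NP-hard to decide whether some $X\in\mathcal I$ satisfies given rational linear equations and inequalities in finitely many of the probabilities $P(X>i)$, $i=1,2,\dots$.

*Proof.* Let $w_1,\dots,w_n$ be an instance of Partition. Set $b_0=1$. For $l=1,\dots,n$, let $b_i/b_{i-1}$ equal $16^{-(2l-1)}$ if $i=3l-2$, and $16^{-2l}$ if $i\in\{3l-1,3l\}$. Require $P(X>i)=a_ib_i$, where $a_0=1$ and

$$(a_{3l-2},a_{3l-1},a_{3l})=(1+\tfrac35z_l,\ \tfrac45,\ 1-\tfrac35z_l),\qquad |z_l|\le1,\qquad \sum_l w_lz_l=0.$$

Eliminating $z$ leaves linear constraints. Since $a_i\in[2/5,8/5]$, the sequence $a_ib_i$ is decreasing, and it is log-concave at every index other than the $3l-1$. At $3l-1$, log-concavity means $z_l^2\ge1$. Every decreasing log-concave sequence starting at $1$ extends to a member of $\mathcal I$ by log-linear interpolation. So the system is feasible exactly when the Partition instance is solvable. ∎

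## 3. Results on the Structure and Solution of the Formulation

### 3.1 Reduction to Piecewise Exponential Distributions

Suppose $\varphi$ has finitely many affine pieces. Going from left to right, record the *positions* (knots and finite endpoints of the support of $u$) and the *slopes* of the pieces. In the half-line classes, omit the endpoint $0$, and omit the first slope if it is zero.

The result is a *list* $c=(c_1,\dots,c_n)$ in which positions and slopes alternate. It determines $u$, and we identify the two. We call $n$ the *index*. There are two *types* of list, according to whether $c_1$ is a position or a slope.

The lists of a given index $n\ge k_0$ and type form an open subset of $\mathbb R^n$, defined by the following conditions:

- $c_i<c_{i+2}$ for all $i$, and $c_n>0$ if $c_n$ is a slope.
- For $\mathcal L$, $c_1<0$ if $c_1$ is a slope.
- For the half-line classes, all $c_i>0$. In these classes we also set $c_{-1}=c_0=0$.

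No function has index below $k_0$. Let $\sigma_i=1$ for positions and $\sigma_i=-1$ for slopes.

**Lemma 1.** For $1\le k\le n$, every $k\times k$ minor of the matrix $(\sigma_i\,\partial M_j/\partial c_i)_{j\le k,\ i\le n}$ is positive.

The proof is an infinitesimal version of the reduction of Mottet and Lam. We integrate a perturbation of $\varphi$ by parts against the measure $u(x)\,dx$.

**Theorem 1 (Reduction to $N+1$ parameters).** Let $u\in\mathcal U$, and let $J$ be one of $P(X\ge q)$, $-P(X>q)$ and $\pm E(X-q)_+$. Then there is $\tilde u\in\mathcal U$ of index at most $N+1$, with the same first $N$ moments as $u$, such that $J(\tilde u)\ge J(u)$. For $J=\pm M_{N+1}$, the same holds with index at most $N$.

### 3.2 Reduction to a Closed Curve

**Lemma 2.** Suppose two distinct lists $c,\tilde c$ of the same index $n$ and type have the same first $k\ge1$ moments. Then $k\le n-1$. If $k=n-1$ then, after possibly exchanging the lists, $c_i<\tilde c_i<c_{i+2}$ wherever these entries exist.

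In particular, $\mathcal F_k$ contains at most one list of index $k$ of each type.

**Theorem 2 (The extremal curve).** Let Assumption 1 hold and let $k_0\le k\le N$. Denote the two types by $\tau$ and $\tau'$, in either order.

1. $\mathcal F_k$ contains no function of index below $k$. It contains exactly one function $u_k^\tau$ of index $k$ and type $\tau$.
2. The members of $\mathcal F_k$ of index $k+1$ and type $\tau$ form a single open analytic arc $\Gamma_k^\tau$, which runs from $u_k^\tau$ to $u_k^{\tau'}$. All coordinates decrease strictly along it. At the start, $c_{k+1}$ enters from $+\infty$. At the finish, $(c_2,\dots,c_{k+1})$ tends to the list of $u_k^{\tau'}$.
3. $M_{k+1}$ is strictly monotone on $\Gamma_k^\tau$. If $k<N$, the arc passes through $u_{k+1}^\tau$.

Consequently, $Z^\pm(q)$ and $S^\pm(q)$ are attained, for every $q$, on the simple closed curve

$$\mathcal C=\{u_N^\tau\}\cup\Gamma_N^\tau\cup\{u_N^{\tau'}\}\cup\Gamma_N^{\tau'}.$$

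### 3.3 A Continuation Procedure

The two feasible functions of index $k_0$ are explicit. For $\mathcal L$ they are a shifted exponential density and its mirror image. For $\mathcal L_+$ they are the exponential density and the uniform density on $[0,2]$. For $\mathcal I$ they are the exponential law and the point mass at $1$.

**Algorithm 1.** For each type $\tau$ and for $k=k_0,\dots,N$:

1. Append a far-out coordinate to the list of $u_k^\tau$, and correct the other coordinates to restore the first $k$ moments.
2. Follow $\Gamma_k^\tau$ by the high-order extrapolation steps of Appendix C.
3. If $k<N$, locate $u_{k+1}^\tau$ by bisection on $M_{k+1}$. If $k=N$, optimize a polynomial approximation of the objective over each step.

Return the best value found.

**Theorem 3 (Polynomial time).** Let $\mathcal U$ be $\mathcal L$, $\mathcal L_+$ or $\mathcal I$. Let $m,q,\delta$ and $\varepsilon\in(0,1)$ be given rationals, and let Assumption 1 hold. In deterministic time polynomial in $N$, $\log(1/\delta)$, $\log(1/\varepsilon)$ and the input length, Algorithm 1 computes:

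1. a list of index $N$ whose first $N$ moments are within $\varepsilon$ of $m$;
2. the values $S^\pm(q)$ to within $\varepsilon$;
3. for $\mathcal L$ and $\mathcal L_+$, the values $Z^\pm(q)$ to within $\varepsilon$, and for $\mathcal I$, numbers in $[Z^\pm(q+\varepsilon)-\varepsilon,\ Z^\pm(q)+\varepsilon]$.

The shift for $\mathcal I$ reflects the fact that $Z^-$ can be discontinuous in $q$.

**Corollary 1 (The log-concave moment problem).** For each of the three classes, one can distinguish standardized vectors satisfying Assumption 1 from those at sup-norm distance more than $\delta$ from $\mathcal M_N$. The time is polynomial in $N$, $\log(1/\delta)$ and the input length.

*Proof.* Run Algorithm 1 with $\varepsilon=\delta/2$, and stop it if it exceeds the time bound. Accept if it returns a valid list whose moments are verified, within the same time bound, to be within $\delta$ of $m$. ∎

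## 4. Examples

**Example 1 (One moment).** Take $\mathcal U=\mathcal I$, $N=1$ and $q>1$. One arc consists of shifted exponential laws, and the other of exponential laws capped at a point. Optimizing over them gives $Z^+(q)=e^{-wq}$, where $w>0$ solves $w=1-e^{-wq}$. This is the bound of Barlow and Marshall (1964). At $q=10$ it is about $4.5\times10^{-5}$.

For comparison, monotonicity of any order permits all mixtures of exponentials. With only the mean given, its bound is therefore at least $1/(eq)\approx0.037$.

**Example 2 (Three moments).** Take $\mathcal U=\mathcal L$ and $m=(0,1,0)$. The two functions of index three are the uniform density, with list $(-\sqrt3,0,\sqrt3)$, and the Laplace density, with list $(-\sqrt2,0,\sqrt2)$.

One arc consists of densities with a left endpoint, one knot and an exponential right tail. Along it, the list decreases from $(-\sqrt3,0,\sqrt3,+\infty)$ to $(-\infty,-\sqrt2,0,\sqrt2)$. The other arc is its mirror image. These arcs and their two ends give the sharp one-sided tail bounds, at every level, for standardized log-concave laws with zero skewness.

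## 5. Conclusion

With exact power moments in the interior of the moment space, log-concavity and increasing failure rate preserve much of the classical theory. One curve carries the sharp tail bounds, and it can be searched in polynomial time in the sense of Theorem 3. We have not optimized the polynomial or implemented the procedure. Whether a polynomial bound persists when the moments range over intervals is left open.

## Appendix A. Technical Proofs for Section 3.1

**Preliminaries.** Call $u$ *standard* if its first $k_0$ moments are within $1/4$ of standardized values. There is an absolute constant $C_0$ such that every standard $u$ satisfies

$$u(x)\le C_0e^{-|x|/C_0},\qquad \max u\ge 1/C_0. \tag{2}$$

For $\mathcal L$, the first bound is the exponential envelope of log-concave densities with mean zero and variance one (Kim and Samworth 2016, Theorem 2). On the half-line, convexity of $\varphi$ gives $u(x)\le u(0)e^{1-x/b}$ with $b=\int u/u(0)$. Here $b=M_1$ for $\mathcal I$, and $M_1\le b\le2M_1$ for $\mathcal L_+$. The second bound follows from the first because $\int u\ge3/4$.

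By (2), modes are bounded, and slopes on unbounded pieces have absolute value at least $1/C_0$. Put

$$\|f\|=\int|f(x)|\,e^{|x|/(2C_0)}dx.$$

The moments $M_1,\dots,M_{N+1}$ are $N^{O(N)}$-Lipschitz in this norm, up to an absolute factor.

By Helly's theorem and (2), the standard functions form a compact set. For $\mathcal I$, the condition $u(0+)=1$ survives in limits, since $u(1/4)$ is bounded below and $\varphi$ is convex. Convergence in norm implies weak convergence of $X$.

Suppose standard functions of one index $n$ and one type converge. Pass to a subsequence along which each coordinate converges in $[-\infty,\infty]$. Between consecutive limiting positions, the limit is either log-affine or zero. Hence *the list of the limit is a subsequence of the limiting list*. In particular, the limit has index at most $n$. If its index equals $n$, then the lists converge to its list.

**Proof of Lemma 1.** We attach a positive measure $\nu_i$ to each coordinate:

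- For a slope, $\nu_i$ is Lebesgue measure on its piece.
- For a knot, it is the mass $c_{i+1}-c_{i-1}$ at $c_i$.
- For an endpoint, it is the unit mass at $c_i$.

Let $U_s$ be the measure $1_{\{x>s\}}u(x)\,dx$. If $s$ is the right endpoint, let $U_s$ be instead the point mass $u(s)$ at $s$. If $s$ is the left endpoint in $\mathcal L$, let it be the point mass $-u(s)$ at $s$.

For slopes and knots, $\partial\varphi'/\partial c_i=-\sigma_i\nu_i$. Fubini's theorem then gives

$$\sigma_i\frac{\partial}{\partial c_i}\int fu=\int\nu_i(ds)\int f\,dU_s. \tag{3}$$

For endpoints, (3) follows by direct differentiation. Here $f$ has polynomial growth and is continuous at the endpoints. For the density classes we also require $\int fu=0$ at the point of differentiation, so that the normalizing constant does not contribute.

Fix $I=\{i_1<\dots<i_k\}$. By multilinearity, the corresponding minor is an integral over $s_1<\dots<s_k$ against $\prod_l\nu_{i_l}$.

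For densities, apply (3) with $f=x^j-M_j$. The integrand is the determinant obtained by testing the measures $u\,dx,U_{s_1},\dots,U_{s_k}$ against $1,x,\dots,x^k$. If $s_1$ is the left endpoint, exchange the first two columns, which absorbs the minus sign. Subtracting consecutive columns, other than point masses, leaves positive measures with ordered supports. Vandermonde's formula shows that the minor equals

$$\Delta_I(c)=\int\prod_{l=1}^k\nu_{i_l}(ds_l)\int_{x_0<s_1<x_1<\dots<s_k<x_k}\ \prod_{a<b}(x_b-x_a)\prod_a u(x_a)\,dx_a. \tag{4}$$

If $s_1$ is the left endpoint, integration in $x_0$ is replaced by evaluation at $s_1$. If $s_k$ is the right endpoint, integration in $x_k$ is replaced by evaluation at $s_k$.

For $\mathcal I$, take $f=jx^{j-1}$. The same computation gives (4) without the variable $x_0$ and with a factor $k!$. In all cases (4) is positive. ∎

**Proof of Theorem 1.** By an affine change of variable, assume that $u$ has standardized moments.

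*Reduction to finite index.* Interpolate $\varphi$ on fine grids, truncate, and normalize. This gives functions of finite index converging to $u$. If $q$ is included in the grid whenever $u(q)>0$, their objective values converge too. Now $J$ is upper semicontinuous, and the functions of index at most a given number form a closed set. By compactness, it suffices to treat $u$ of finite index.

Maximize $J$ over the compact set of functions with the same first $N$ moments as $u$ and no larger index. Rename a maximizer $u$, and let $n$ be its index. If $J=\pm M_{N+1}$, Lemma 1 with $k=N+1$ shows that $n\le N$. For the other objectives, suppose $n\ge N+2$. In Case 1 we exhibit $\tilde u$ directly, and Cases 2 and 3 lead to contradictions.

*Case 1: $X\le q$ almost surely, or $X\ge q$ almost surely.* We defer to Case 3 the situation where $J=P(X\ge q)$ and $X$ has an atom at $q$.

Within the same compact set, choose $\tilde u$ with the smallest upper end of the support of $X$, or the largest lower end, respectively. That end is a coordinate. If the index exceeded $N$, the moment map would have rank $N$ in the other coordinates by Lemma 1, and the end could be moved further. So $\tilde u$ has index at most $N$. Its law lies on the same side of $q$, which gives $J(\tilde u)\ge J(u)$.

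*Case 2: $X$ has mass on both sides of $q$, and $J=\pm\int hu$.* Here $h$ is $1_{\{x>q\}}$ or $(x-q)_+$. This covers both objectives for densities, and the expected excess for $\mathcal I$.

Let $K=N+1$ for densities and $K=N$ for $\mathcal I$. By Lemma 1, Lagrange multipliers exist. So there is a polynomial $p$ of degree at most $K-1$ such that the right side of (3) vanishes for $f=h-p$ and every $i$. For densities, $\int fu=0$ as well.

By the mean value theorem, there are points $s_1<\dots<s_n$ with $\int f\,dU_{s_i}=0$. Hence $fu$ integrates to zero on each $(s_i,s_{i+1})$, on $(s_n,\infty)$, and, for densities, on $(-\infty,s_1)$. When $s_1$ or $s_n$ is an endpoint, the outer interval is replaced by that point, where $f$ vanishes. This gives $n+K-N\ge K+2$ disjoint cells.

Suppose $h$ is the indicator. All but at most one of the cells avoid $q$ and contain a zero of $f$. Rolle's theorem on each side of $q$ gives at least $K-1$ zeros of $p'$, so $p$ is constant.

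Suppose $h=(x-q)_+$. Then $f$ has $K+2$ zeros, so $f'$ integrates to zero on $K+1$ disjoint intervals. The previous argument shows that $p'$ is constant.

In both situations, $f$ vanishes on one side of $q$ and has a constant nonzero sign on the other. For densities, this contradicts $\int fu=0$. For $\mathcal I$, the function $s\mapsto\int f\,dU_s$ has one sign and is nonzero for $s<q$. Since $\nu_1$ charges $[0,q)$, this contradicts the condition for $i=1$.

*Case 3: $\mathcal U=\mathcal I$ and $J=\pm u(q)$, with $u(q)>0$ and $P(X<q)>0$.* Let $c_i$ be the position equal to $q$ if there is one, and hold it fixed. Otherwise let $c_i$ be the slope of the piece containing $q$. The objective is smooth in the free coordinates. So there is $p$ of degree at most $N-1$ with

$$\int\nu_l(ds)\Big(u(q)1_{\{s<q\}}-\int p\,dU_s\Big)=0\qquad\text{for every free coordinate } c_l.$$

Arguing as in Case 2, the conditions with $l<i$ give at least $i-2$ roots of $p$. Those with $l>i$ give $n-i$ further roots. As $n-2\ge N$, we get $p=0$. But $c_1$ is free and $\nu_1$ charges $[0,q)$, so the condition for $l=1$ fails. ∎

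## Appendix B. Technical Proofs for Section 3.2

**Proof of Lemma 2.** The two supports overlap, since the means agree. Set $\varphi'=-\infty$ to the left of its support and $\varphi'=+\infty$ to the right, and do the same for $\tilde\varphi'$. Consider $D=\varphi'-\tilde\varphi'$ on the union of the supports.

If each list has $P$ positions, these cut the line or half-line into at most $2P+1$ cells, on each of which $D$ is constant. When the lists begin or end with a position, the corresponding outer cell is outside both supports or has $D=0$. So $D$ is nonzero on at most $n$ cells.

For densities, $u-\tilde u$ is orthogonal to the polynomials of degree at most $k$. Hence $\varphi-\tilde\varphi$ takes alternating signs at $k+2$ points. For $\mathcal I$ there are $k+1$ such points, preceded by a zero at the origin. Between two consecutive points, $D$ somewhere has the sign of the later one, and this remains true when a value is infinite. So $D$ alternates on $k+1$ cells, and $k\le n-1$.

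If $k=n-1$, all $n$ cells are present and their signs alternate. The function $D$ can rise only at positions of $c$, and can fall only at positions of $\tilde c$. So the positions alternate between the two lists, say $c_i<\tilde c_i<c_{i+2}$. Moreover, $D>0$ on each cell $(c_i,\tilde c_i)$, and $D<0$ on the remaining cells. The first inequality reads $c_{i+1}>\tilde c_{i-1}$. The second says that each slope of $c$ is below the corresponding slope of $\tilde c$. ∎

**Lemma 3.** Let $k\ge k_0$. A standard function whose first $k$ moments form an interior point of $\mathcal M_k$ has index at least $k$.

*Proof.* The case $k=k_0$ is trivial. Let $k>k_0$, and consider the compact set of functions that share the first $k-1$ moments of the given one. By induction, all of them have index at least $k-1$. By Lemma 2, at most two have index $k-1$. By Theorem 1, the maximum and minimum of $M_k$ on this set are attained at index $k-1$. The given value of $M_k$ lies strictly between them, so the given function is neither of those two. ∎

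From now on, Assumption 1 holds and $k_0\le k\le N$. We write $O^*(\cdot)$ for a bound up to a factor $2^{\mathrm{poly}(N,\log(1/\delta))}$.

Define the *size* of a slope as $|c_i|$, and the size of a position as $1/u(c_i)$. In the half-line classes, (2) gives $c_1=O(1)$, and we define the size of $c_1$ to be $1/c_1$ instead. The *gaps* are the numbers $c_{i+2}-c_i$ for $i\ge1$, together with $c_2$ in the half-line classes.

A standard list is *$B$-regular* if all sizes are at most $B$ and all gaps are at least $1/B$. We always take $B$ above a large absolute constant. By (2), the bounded pieces of such a list lie in $|x|=O(\log B)$, and the total variation of $\varphi$ on them is $O(\log B)$.

**Lemma 4.** There is $A=O^*(1)$ such that every list of index $k$ in $\mathcal F_k$ is $A$-regular. Lists of index $k+1$ in $\mathcal F_k$ satisfy the same bounds, except possibly for the sizes of $c_1$ and $c_{k+1}$. If one of these two has size at least $1/\eta$, with $\eta$ small, then deleting it changes $u$ by $O(\sqrt\eta)$ in norm.

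*Proof.* By Lemma 3, the moment vector of any function of index below $k$ is at distance at least $\delta$ from $(m_1,\dots,m_k)$. So such a function is at norm distance at least $1/O^*(1)$ from $\mathcal F_k$. We list five ways to lower the index, with their costs in norm. Renormalization affects these costs only by a constant factor.

(i) If a slope satisfies $c_i\ge1/\eta$, delete $c_i,\dots,c_n$. This truncates $u$ at $c_{i-1}$, at cost $O(\eta)$ by (2).

(ii) If a position $c_i$ to the right of a mode satisfies $u(c_i)\le\eta$, delete $c_i,\dots,c_n$. By (2), the distance from the mode to $c_i$ is at most $C_0\varphi(c_i)+O(1)$. Convexity then gives $c_{i-1}\ge3/(4C_0)$. Both the old tail and the new tail have norm $O\big(u(c_i)e^{|c_i|/(2C_0)}\big)=O(\sqrt\eta)$.

For $\mathcal L$, operations (i) and (ii) have mirror images at the left end.

(iii) If $c_1\le\eta$ in a half-line class, delete $c_1$. When $c_1$ is a position, $c_2=O(1)$ because $\int u\ge3/4$. In both cases $\varphi$ changes by $O(\eta)(1+x)$, so the cost is $O(\eta)$.

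(iv) Suppose the slopes at a knot $y$ differ by $\gamma\le\eta$. Subtract $\gamma(x-y)_+$ from $\varphi$ if $y\ge0$, and subtract $\gamma(y-x)_+$ otherwise. The index falls by two, at cost $O(\eta)$.

(v) If a gap $c_{i+2}-c_i$ between positions is at most $\eta$, cut out that piece. Translate and rescale the part to its right so that the two parts join. The index falls by two, at cost $O(\eta(1+|c_{i+1}|))$ whenever this quantity is small.

Applied to a coordinate other than the first or last, (i) and (ii) remove at least two entries. Applied to the first or last, (i)–(iii) remove one. This proves the size bounds and the last assertion. The gap bounds then follow from (iv) and (v). ∎

For a list $c$, let $d_i$ be the minimum of the distances from $c_i$ to $c_{i-2}$ and $c_{i+2}$, where these are defined, and one further number. That number is $1$ for a position and $1+|c_i|$ for a slope. The next lemma is the key to the running time, because its relative radius $\rho$ depends on $B$ only through $\log B$.

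**Lemma 5.** Let $c$ be $B$-regular, of index $k$ or $k+1$. Put $\rho=1/(C_1N^2\log B)$, where $C_1$ is a large absolute constant. Then $M_1,\dots,M_{k+1}$ extend holomorphically to the polydisc $|z_i-c_i|<\rho d_i$, where they are bounded by $2^{\mathrm{poly}(N)}$. On this polydisc, every minor with $|I|=k$ satisfies

$$\Big|\frac{\Delta_I(z)}{\Delta_I(c)}-1\Big|\le\frac12 .$$

Moreover, $\Delta_I(c)\ge B^{-O(N^2)}$.

*Proof.* For real $z$, let $T_z$ be the continuous map that is affine on each piece and sends the positions of $c$ to those of $z$. In the half-line classes it fixes $0$. On an unbounded piece with slope $c_i$, we give it derivative $c_i/z_i$.

Substitute $T_z(x)$ for $x$ and $T_z(s)$ for $s$ in the moments, the normalizing constant and (4). The domains of integration no longer depend on $z$, and the integrands extend holomorphically in $z$.

On the polydisc, $T_z'=1+O(\rho)$. The same estimate therefore holds for all difference quotients of $T_z$. It also holds for the ratios of new to old slope jumps.

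Before normalization, choose the additive constant so that $\varphi_z\circ T_z-\varphi_c$ vanishes at one position, or at $0$ in the half-line classes. The derivative of this difference is zero on unbounded pieces and $O(\rho(1+|\varphi_c'|))$ on bounded ones. So the difference is $O(\rho\log B)$ everywhere. It follows that

$$u_z(T_zx)/u_c(x)=1+O(\rho\log B),$$

and this remains true after normalization. Also $|T_zx|\le2|x|+1$, which bounds the moments.

The integrand of (4) has $O(N^2)$ difference factors and $O(N)$ other factors. It is therefore multiplied by $1+O(\rho N^2\log B)$. Since the original integrand is *positive*, the integral obeys the same relative bound.

For the lower bound, note that each piece contains an interval of length $1/B$ on which $u\ge1/(eB)$. Divide this interval into fifths. Restrict a variable $s_l$ that ranges over the piece to the middle fifth. Restrict each integrated $x_a$ to a second or fourth fifth lying in its permitted range. The $x_a$ are then at least $1/(5B)$ apart, and each slope jump is at least $1/B$. Inserting these bounds in (4) proves the claim. ∎

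By Cauchy's estimates, the first two derivatives of the moments near a $B$-regular list are at most $2^{\mathrm{poly}(N,\log B)}$. The same bound therefore holds for the inverse of each $k\times k$ submatrix of the Jacobian. By (3), it also holds for the local Lipschitz constant of $c\mapsto u_c$ in norm.

**Lemma 6.** Let $c^*\in\mathcal F_k$ have index $k$. There is a radius $r$ with $1/r=O^*(1)$ such that the following hold for all $B$ above a threshold $O^*(1)$.

(a) If a list of the same index and type has its first $k$ moments within $\eta\le r^2$ of those of $c^*$, then it is within $O^*(\eta)$ of $c^*$.

(b) Attach an extra coordinate $t$ at either end of a list $c$ with $|c-c^*|\le r$. If $t$ has size at least $B$, then the logarithm of this size changes by at most a factor $2$ as $c$ varies in the ball. The size increases as $t$ moves outward.

(c) If $t$ has size at least $B$ in $(c^*,t)$, then there is $(c,t)\in\mathcal F_k$ such that $|c-c^*|$ and $\|u_{(c,t)}-u_{c^*}\|$ are $O^*(B^{-1/4})$. It is the limit of a $\frac12$-contraction started at $c^*$.

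(d) Suppose a list of index $k+1$ in $\mathcal F_k$ has an end coordinate of size at least $B$, and deleting it leaves the type of $c^*$. Then the remaining list is within $O^*(B^{-1/2})$ of $c^*$, and the function is within $O^*(B^{-1/2})$ of $u_{c^*}$.

*Proof.* Let $F=(M_1,\dots,M_k)$. By Lemmas 4 and 5, we can choose $r$ with the following property. Whenever $\tilde F$ is within $r^2$ of $F$ in $C^1$ on the ball $|c-c^*|\le r$, the map

$$c\mapsto c-DF(c^*)^{-1}\big(\tilde F(c)-F(c^*)\big)$$

is a $\frac12$-contraction of that ball. Its fixed point is within $O^*(|\tilde F(c^*)-F(c^*)|)$ of $c^*$.

For (a), take $\tilde F-F$ constant, and use the uniqueness in Lemma 2.

Part (b) needs an argument only when $t$ is an endpoint of the support. Its log-size is then $\varphi_c(t)+O(1)$, and $t$ lies on an unbounded piece of $c$. Varying $c$ changes $\varphi_c(t)$ by $O^*(r)(1+|t|)$, while $|t|=O(\varphi_c(t))$ by (2). So (b) holds after decreasing $r$.

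For (c), take $\tilde F(c)=F(c,t)$. Appending $t$ either truncates an exponential tail or adds a steep one. By (b) and (2), it changes the function by $O(B^{-1/4})$ in norm. By (3), the moments and their derivatives in $c$ then change by $O^*(B^{-1/4})$. Only the column of an endpoint $c_k$ that has become a knot needs a separate check. For the polynomials $f$ in question,

$$(t-c_{k-1})\int_{c_k}^\infty fu=f(c_k)u(c_k)+O^*(1/t),$$

as required.

For (d), delete the coordinate using Lemma 4, and apply (a). ∎

**Proof of Theorem 2.** Lemma 3 excludes indices below $k$. By Theorem 1, $\mathcal F_k$ contains a function $u_k^\tau$ of index $k$, for some type $\tau$. By Lemma 6(c), $\Gamma_k^\tau$ is nonempty.

By Lemma 1, $\Gamma_k^\tau$ is a one-dimensional analytic manifold. Let $v_i>0$ be the minor that omits column $i$. Since $(-1)^i\sigma_i$ does not depend on $i$, the vector $v$ is tangent to the manifold. Each component is therefore an open arc along which all coordinates move strictly in the same direction. By Lemma 2, $M_{k+1}$ is injective on $\Gamma_k^\tau$.

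Consider a limit point at an end of a component. It lies in $\mathcal F_k$. It cannot have index $k+1$, for then the component would continue through it. So it has index $k$. The two ends have different limiting values of $M_{k+1}$, and there is at most one function of index $k$ of each type. Hence both such functions exist, and they are the limits at the two ends.

Every component thus has the same range of $M_{k+1}$, and injectivity leaves only one component. The argument now applies to the other type as well.

Lemma 6(c) identifies $u_k^\tau$ as the end where $c_{k+1}\to\infty$. The list at the other end is a subsequence of the limiting list, of length $k$ and of the other type. So it omits $c_1$.

By Theorem 1, the two ends give the extreme values of $M_{k+1}$ on $\mathcal F_k$. For $k<N$, Assumption 1 places $m_{k+1}$ strictly between them. The assertion about $Z^\pm$ and $S^\pm$ follows from Theorem 1, compactness and semicontinuity. ∎

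## Appendix C. Technical Proofs for Section 3.3

**Proof of Theorem 3.** In this appendix, "poly" means polynomial in the quantities named in the theorem. By Theorem 2, it suffices to maximize and minimize over $\mathcal C$ functionals of the form

$$J(u)=\int_q^{q'}a(x)u(x)\,dx,\qquad a\text{ affine},\quad q'\in\{q+\varepsilon,\infty\}.$$

For tail probabilities in $\mathcal I$, take $a=1/\varepsilon$ and $q'=q+\varepsilon$, so that $P(X\ge q+\varepsilon)\le J\le P(X>q)$. The other objectives already have this form.

Each $J$ is $2^{\mathrm{poly}}$-Lipschitz in norm. Choose $B=2^{\mathrm{poly}}$ so that $B^{1/2}$ exceeds $A$ and the threshold of Lemma 6. Take it large enough that the errors $O^*(B^{-1/4})$ are below $r$ and change $J$ by at most $\varepsilon/10$. Put $\bar B=B^3$.

*Step 1: The part of the arc to be traced.* Suppose the list $c^*$ of $u_k^\tau$ can be computed to any required precision. Choose a rational $t$ whose size in $(c^*,t)$ lies in $[B,2B]$. Compute the point of $\Gamma_k^\tau$ with $c_{k+1}=t$ by Lemma 6(c). From there, move in the direction of decreasing coordinates. Stop once the size of $c_1$, evaluated to within $B/2$, exceeds $2B$. Each step below at most doubles a large size.

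The traced part is $\bar B$-regular. By Lemma 4 and the stopping rule, only $c_{k+1}$ needs checking. If its size exceeds $B$, then Lemma 6(d) places the other coordinates within $r$ of $c^*$. Since $c_{k+1}\le t$, Lemma 6(b) bounds its size by $(2B)^2$.

The omitted initial part consists of the points with $c_{k+1}>t$. These are the points supplied by Lemma 6(c), so they are within $O^*(B^{-1/4})$ of $u_k^\tau$.

At the stopping point, Lemma 6(d) places $(c_2,\dots,c_{k+1})$ close to the list of $u_k^{\tau'}$. On the omitted final part, these coordinates move monotonically toward that list, while $c_1$ moves outward. By Lemma 6(b), the size of $c_1$ stays at least $B^{1/2}$. By Lemma 6(d), this part is within $O^*(B^{-1/4})$ of $u_k^{\tau'}$.

Omitting both ends therefore changes the extremes of $J$ by at most $\varepsilon/5$. For $k<N$, the function $u_{k+1}^\tau$ is $A$-regular, so it lies in the traced part.

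*Step 2: A long analytic step.* Let $c$ be the current point, and take $\rho$ from Lemma 5 with $\bar B$ in place of $B$. For positions, replace $d_i$ by

$$\min\{d_i,\ |c_i-q|+1/\bar B,\ |c_i-q'|+1/\bar B\}.$$

Lemma 5 remains valid on the smaller polydisc.

Let $v_i$ again be the minor that omits column $i$. Choose $l$ so that $v_l(c)/d_l$ is at least half of $\max_i v_i(c)/d_i$. The arc solves $dz_i/dz_l=v_i(z)/v_l(z)$. By Lemma 5, on the polydisc,

$$\Big|\frac{v_i(z)}{v_l(z)}\Big|\le3\,\frac{v_i(c)}{v_l(c)}\le 6\,\frac{d_i}{d_l}.$$

By the existence theorem for holomorphic differential equations, the solution is holomorphic and stays in the polydisc for $|z_l-c_l|<\rho d_l/6$.

One step decreases $c_l$ by an amount between $\rho d_l/48$ and $\rho d_l/24$. After rescaling, the step is a curve $y(\theta)$, $0\le\theta\le1$. This curve is holomorphic and bounded by $O(\bar B)$ on $|\theta|<4$.

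*Step 3: The number of steps.* Fix $l$. Let $\alpha$ be the supremum of $c_{l-2}$, and $\beta$ the infimum of $c_{l+2}$, over the traced part. By Lemma 2, $\alpha\le c_l\le\beta$ throughout. The distances from $c_l$ to $c_{l\pm2}$ are also at least $1/\bar B$. Hence

$$\frac1{d_l}\le\omega(c_l)+\sum_{x\in\{\alpha,\beta,q,q'\}}\frac{2}{|c_l-x|+1/\bar B},$$

with undefined terms omitted. Here $\omega=1$ for a position, and $\omega(c_l)=1/(1+|c_l|)$ for a slope.

The coordinate $c_l$ is monotone. Its range has length $O(\log\bar B)$ for a position, and lies in $[-\bar B,\bar B]$ for a slope. Therefore

$$\int\frac{|dc_l|}{d_l}=O(\log\bar B)$$

along the traced part. During one step, $d_l$ changes by at most a factor $2$. So each step that selects $l$ contributes at least $\rho/96$ to this integral. Summing over $l$, the arc takes $O(N^3\log^2\bar B)$ steps. There are at most $2N$ arcs.

*Step 4: Computing one step.* The moments and their derivatives are built from integrals of polynomials times exponentials. Near $\bar B$-regular lists, they can be evaluated to $b$ bits in time polynomial in $b$, $N$ and $\log\bar B$.

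The bounds stated after Lemma 5 give Newton's method, with $z_l$ held fixed, a basin of radius $2^{-\mathrm{poly}}$ around every point of the step. So a point of the arc known to that accuracy can be refined to any number of bits in polynomial time.

This basin is too small to be used as a step length, so we extrapolate. Take a degree $g=\mathrm{poly}$ and nodes $\theta_j=j\eta$ for $0\le j\le g$. Choose $\eta=2^{-\mathrm{poly}}$ so small that every $y(\theta_j)$ can be obtained by Newton's method from $y(0)$. Interpolate these values by a polynomial.

Since $y$ is holomorphic on $|\theta|<4$, Hermite's remainder formula bounds the interpolation error on all of $[0,1]$ by $O(\bar B2^{-g})$. Errors in the data are amplified by at most $(g+1)\eta^{-g}=2^{\mathrm{poly}}$, so polynomially many bits suffice.

The whole step is thus known to any prescribed accuracy $2^{-\mathrm{poly}}$. The next step starts from $y(1)$, refined by Newton's method, so errors do not accumulate.

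For $k<N$, bisect on the monotone function $M_{k+1}$. This yields a list whose first $k+1$ moments are within $2^{-\mathrm{poly}}$ of their targets. By Lemma 6(a), it lies in the Newton basin of $u_{k+1}^\tau$. This completes the induction on $k$ and proves part 1.

*Step 5: Optimizing the objective.* Let $k=N$. Positions are monotone, so their crossings of $q$ and $q'$ divide a step into $O(N)$ intervals. On each interval, $J$ is given by one analytic expression in the list. We claim that this expression is bounded by $2^{\mathrm{poly}}$ on the polydisc of Step 2.

The expression is a sum of integrals of $a\,e^{-\varphi_z}$ over segments on which $\varphi_z$ is affine. There may also be one tail integral, whose slope is bounded away from zero. So it suffices to bound $\operatorname{Re}\varphi_z$ from below at the ends of the segments.

At positions, and at $q$ when it is assigned to a bounded piece, the estimates in the proof of Lemma 5 apply. Suppose $q$ is assigned to an unbounded right piece with slope $c_n$. The modified $d_{n-1}$ gives

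$$z_n(q-z_{n-1})=(1+O(\rho))\,c_n(q-c_{n-1})+O(\rho c_n/\bar B).$$

Since $q$ lies in this piece at some point of the step, $q-c_{n-1}\ge-O(\rho/\bar B)$. As $c_n\le\bar B$, the real part is at least $-O(1)$. An unbounded left piece and the point $q'$ are handled in the same way. This proves the claim.

Composed with $y$, each expression is therefore holomorphic and bounded by $2^{\mathrm{poly}}$ on $|\theta|<4$. The interpolation of Step 4 approximates it on $[0,1]$, to within $\varepsilon/10$, by a rational polynomial of polynomial degree and bit length.

Locate each crossing by bisection, until the position is within $2^{-b}$ of $q$ or $q'$. By monotonicity, the position stays that close on any misassigned part of the step. There the two adjacent expressions differ by at most $2^{\mathrm{poly}-b}$, which is negligible for a polynomial $b$.

Finally, the extremes of a univariate rational polynomial on an interval can be approximated in polynomial time by root isolation. Taking the best value over all intervals, all steps and both arcs proves parts 2 and 3. ∎
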